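# Repeated Experimental Design for Policy Choice: When More Waves Hurt

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higbee (2026) designs the second wave of an experiment to maximize the expected welfare of a constrained policy chosen afterwards. We ask what happens when this rule is applied again after every wave. In a Gaussian model with quadratic welfare, polyhedral constraints and a bound on some policy component, splitting $n$ observations into $T$ waves of size $b$ gives Bayes regret of exact order $1/n+(b\log T)^{-3/2}$. As the number of waves grows, the repeated rule is asymptotically optimal if and only if $T=o(n^{1/3}\log n)$. With one observation per wave, its regret decays like $(\log n)^{-3/2}$, while a design that ignores the data achieves $1/n$. For separable welfare we find the exact constant, which also applies to the knowledge gradient policy. Planning each wave against the whole remaining sample restores the rate $1/n$.

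## 1 Introduction

An experiment that is run in waves can be redesigned as results arrive. Higbee (2026) shows how to do this once, when the data will be used to choose a policy with strongly concave welfare subject to constraints. After a first wave, his method selects the second wave that maximizes the expected welfare of the resulting policy, and he proves that it is asymptotically optimal.

Many organizations can redesign an experiment weekly, daily, or after each unit. The obvious way to use these opportunities is to update beliefs and run the same method again. Higbee does not study or recommend this procedure, but it looks safe. Every wave is optimal given the data so far, and without constraints the repeated rule is exactly optimal in the model below.

This paper shows that a single nonnegativity constraint changes the conclusion. We consider a decision maker who divides each wave among several groups, each informative about one marginal effect of the policy. Welfare is quadratic, observations are Gaussian and the prior is correct, so no approximation error is involved. We determine the regret of the repeated rule up to constants for every wave size and every number of waves. The rule attains the efficiency bound when the number of waves grows more slowly than $n^{1/3}\log n$. When it grows faster, the rule is infinitely worse in the limit than a balanced design fixed in advance.

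The intuition is as follows. Suppose that one group's subsidy currently appears to be best set to zero. A wave spent on this group is valuable only if it could reverse that conclusion by itself, which soon becomes exponentially unlikely. A wave spent on a group with an interior subsidy always allows a small adjustment, whose value falls only polynomially. The rule therefore abandons the first group once its cumulative evidence falls to about $-2\sqrt{b\log T}$. Positive effects of order $(b\log T)^{-1/2}$ are often abandoned in this way. Multiplying their prior probability by their squared size gives the term $(b\log T)^{-3/2}$.

Our rate results allow arbitrary interactions in welfare and general linear constraints, including budgets. They assume that groups are sampled separately and have independent priors. We do not treat nonlinear structural models.

### 1.1 Related Literature

Repeating a one-step optimal design is the idea behind the knowledge gradient policy (Gupta and Miescke, 1996; Frazier, Powell and Dayanik, 2008). Its sharpest theory concerns selection of the best of finitely many arms. There the policy is consistent and gives every arm a positive limiting share of the sample (Ryzhov, 2016), and Li and Gao (2022) bound its allocation and simple regret in finite samples. Wang and Powell (2018) give guarantees when the value of information is submodular. We show that strong concavity and an inequality constraint together lead to very different behavior.

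The warning that a small amount of information can be nearly worthless is due to Radner and Stiglitz (1984). Frazier and Powell (2010) explain how this nonconcavity can mislead myopic sampling. Our contribution is to determine its cost in policy choice: the rate, the critical number of waves, and the constant. To our knowledge these are new.

Liang, Mu and Syrgkanis (2022) give conditions under which myopic acquisition of Gaussian information about a scalar target is optimal. Liang and Mu (2020) find learning traps caused by complementary sources, which worsen the constant in the rate $1/n$. Here the sources are independent and the rate itself is lost. Komiyama (2022) shows that the Bayes optimal best-arm algorithm can have poor frequentist regret. The failure here occurs under the decision maker's own prior.

The remedy in Section 4 is not ours. It is open-loop feedback control (Bertsekas, 2005), developed for batched experiments by Che and Namkoong (2023).

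### 1.2 Outline

Section 2 describes the environment and the repeated rule. Section 3 states the main results. Section 4 discusses the remedy, and Section 5 gives an example. All proofs are in the appendices.

## 2 Environment and decision problem

### 2.1 Welfare and regret

A policy $\pi$ lies in a nonempty polyhedron $\Pi\subseteq\mathbb R^k$, with $k\ge2$. Welfare is
$$W(\pi,\beta)=\pi'\beta-\tfrac12\pi'H\pi,$$
where $H$ is known and positive definite, and the vector of marginal effects $\beta$ is unknown. Let $U(\beta)=\max_{\pi\in\Pi}W(\pi,\beta)$, with maximizer $\pi^*(\beta)$. Regret is $R(\pi,\beta)=U(\beta)-W(\pi,\beta)$.

The function $U$ is convex and piecewise quadratic, with Lipschitz gradient $\pi^*$. Each nonempty face $F$ of $\Pi$, including $\Pi$ itself, determines a *cell* $\mathcal C_F$. This is the closure of the set of $\beta$ for which $\pi^*(\beta)$ lies in the relative interior of $F$. The cells are polyhedra that cover $\mathbb R^k$ and have disjoint interiors. Inside $\mathcal C_F$, the Hessian $M(\beta)$ of $U$ equals
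$$M_F=Q(Q'HQ)^{-1}Q',$$
where the columns of $Q$ form a basis for the directions of $F$. At a vertex, $M_F=0$.

We call group $i$ *live* on $F$ if $\pi_i$ is not constant on $F$. This is equivalent to $M_{F,ii}>0$. Our lower bounds require a constraint that can switch off a group.

**Assumption 1.** Every group is live on $\Pi$, and $\Pi$ has a facet on which exactly one group is not live.

This holds for any full-dimensional polyhedron with a nonredundant bound such as $\pi_j\ge0$. In particular, it holds for nonnegative subsidies subject to a budget.

### 2.2 The data-generating process

Under the prior, the $\beta_i\sim\mathcal N(\mu_i,1/\nu_i)$ are independent, with densities $q_i$. The sum of the first $s$ observations from group $i$ is
$$Y_i(s)=\beta_is+B_i(s),$$
where the $B_i$ are standard Brownian motions, independent of each other and of $\beta$. Sample sizes may be fractional. Unequal known variances are covered by rescaling coordinates.

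After $s$ observations, the posterior for $\beta_i$ has precision $N_i=\nu_i+s$ and mean $x_i(s)=(\nu_i\mu_i+Y_i(s))/N_i$. The state of the experiment is the pair of vectors $(x,N)$.

There are $T\ge2$ waves of size $b\ge1$, and $n=Tb$. The first wave assigns $b/k$ observations to each group. After the last wave, the decision maker chooses the Bayes optimal policy $\hat\pi$, which is $\pi^*$ evaluated at the final posterior mean.

### 2.3 The repeated rule

Suppose the decision maker collects $u_i$ more observations from each group $i$ and then chooses a policy. Her expected welfare is
$$V(u;x,N)=\mathbb E\,U(x+\tau(u)\xi),\qquad \tau_i(u)^2=\frac1{N_i}-\frac1{N_i+u_i},$$
where $\xi\sim\mathcal N(0,I)$ and the product is taken coordinatewise. In every wave after the first, the *repeated rule* selects
$$u\in\arg\max\Big\{V(u;x,N):u\ge0,\ \textstyle\sum_iu_i=b\Big\},\tag{1}$$
with any measurable tie-breaking. Its Bayes regret is $\mathcal R_{n,T}=\mathbb E\,R(\hat\pi,\beta)$.

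Problem (1) is Higbee's design problem with a Gaussian prior and diagonal information, and it is exactly optimal when $T=2$. If $\Pi=\mathbb R^k$, it minimizes $\sum_iM_{ii}/(N_i+u_i)$ for a constant matrix $M$. The solutions for increasing budgets are then nested, so repetition is optimal for every $T$.

## 3 Regret of the repeated rule

Throughout, $c$ and $C$ denote positive constants that depend only on $k$, $H$, $\Pi$ and the prior.

### 3.1 Rate of convergence

Our first result applies to all wave sizes and all numbers of waves.

**Theorem 1 (Regret rate).** *For every polyhedron $\Pi$, every $b\ge1$ and every $T\ge2$,*
$$\mathcal R_{n,T}\le C\Big(\frac1n+\frac1{(b\log T)^{3/2}}\Big).$$
*Under Assumption 1, the reverse inequality holds with $c$ in place of $C$.*

The second term depends on the total sample only through a logarithm. Once this term dominates, further waves of the same size are almost useless. Since $\hat\pi$ is Bayes optimal, no other analysis of the data can repair the loss.

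Slow learning also occurs at fixed parameter values.

**Proposition 1 (Fixed parameters).** *Suppose Assumption 1 holds and $b$ is fixed. For every $\beta$ in some nonempty open set, there is a constant $C_{\beta,b}$ such that $\mathbb E_\beta R(\hat\pi,\beta)\ge\exp(-C_{\beta,b}\sqrt{\log n})$ for all large $n$.*

At these parameters, expected regret decays more slowly than every power of $n$.

### 3.2 The critical number of waves

The natural benchmark is a designer who knows the cell containing $\beta$ and samples in proportion to $\sqrt{M_{ii}(\beta)}$. The corresponding constant is
$$A=\frac12\,\mathbb E\Big(\sum_i\sqrt{M_{ii}(\beta)}\Big)^2 .$$
Lemma 2 in Appendix A shows that no adaptive design has Bayes regret below $(A-o(1))/n$.

**Theorem 2 (Optimality threshold).** *Suppose Assumption 1 holds and $T\to\infty$. Then $n\mathcal R_{n,T}\to A$ if and only if $T/(n^{1/3}\log n)\to0$. Moreover, $n\mathcal R_{n,T}\to\infty$ if and only if $T/(n^{1/3}\log n)\to\infty$.*

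Repetition is therefore justified for a wide range of $T$, and the theorem identifies exactly where that range ends.

### 3.3 The exact constant

When groups do not interact, we can evaluate both terms.

**Theorem 3 (Exact asymptotics).** *Let $H=\operatorname{diag}(h_1,\dots,h_k)$ and $\Pi=\{\pi:\pi_j\ge0\text{ for }j\in\mathcal J\}$, where $\mathcal J$ is a nonempty proper subset of the groups. If $T\to\infty$, then*
$$\mathcal R_{n,T}=(1+o(1))\Big(\frac An+\frac{\kappa}{(b\log T)^{3/2}}\Big),\qquad \kappa=\frac1{64}\sum_{j\in\mathcal J}\frac{q_j(0)}{h_j}.$$
*If $b=1$ and (1) is restricted to integer allocations, the Bayes regret is $(1+o(1))\,\kappa(\log n)^{-3/2}$.*

The last case is the knowledge gradient policy, which gives each observation to the group with the largest one-step value.

## 4 Planning for the remaining sample

The failure arises because (1) values a group by what one wave can reveal about it. Consider instead the following rule. With $r$ waves left, solve (1) with budget $rb$, and run the fraction $1/r$ of the resulting allocation. This requires the same computation as before.

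**Proposition 2 (Remaining-sample rule).** *This rule has Bayes regret at most $C/n$ for all $b$ and $T$. If $b\to\infty$ and $T\to\infty$, its Bayes regret is $(A+o(1))/n$.*

The proof uses the standard improvement argument for open-loop feedback control.

## 5 A two-group example

Let $k=2$ and $H=I$, let both priors be standard normal, and impose only $\pi_2\ge0$. Then $A=5/4$ and $\kappa=\phi(0)/64$, where $\phi$ is the standard normal density. A balanced design fixed in advance has regret asymptotic to $3/(2n)$. Theorem 3 gives the following values for the repeated rule.

| Number of waves | Asymptotic Bayes regret |
|---|---|
| $1\ll T\ll n^{1/3}\log n$ | $5/(4n)$ |
| $T\sim\lambda n^{1/3}\log n$ | $\big(5/4+\kappa(3\lambda)^{3/2}\big)/n$ |
| $T=\sqrt n$ | $2^{3/2}\kappa\,n^{-3/4}(\log n)^{-3/2}$ |
| $T=n$ | $\kappa(\log n)^{-3/2}$ |

These are limits, and the logarithmic terms may make convergence slow.

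## A Preliminary results

Write $a=\sqrt{b\log T}$ and $R=R(\hat\pi,\beta)$, and let $\mathcal F_1$ denote the first-wave data. Let $d(\beta)$ be the smaller of $1$ and the distance from $\beta$ to the cell boundaries. These boundaries lie in finitely many hyperplanes, so $P(d(\beta)\le r)\le Cr$ for all $r>0$.

In every wave after the first,
$$b/k\le N_i\le N_i+u_i\le\min\{(k+1)N_i,\,Cn\},\qquad \tau_i(u)\le\sqrt b/N_i\le k/\sqrt b.\tag{2}$$
Estimation errors satisfy
$$(\nu_i+s)(x_i(s)-\beta_i)=\nu_i(\mu_i-\beta_i)+B_i(s).\tag{3}$$
We use two classical facts about Brownian motion. First, for $\alpha,r>0$,
$$P(B(s)\ge\alpha+rs\text{ for some }s\ge0)=e^{-2\alpha r}.\tag{4}$$
Second, by time inversion, $\sqrt m\,\sup_{s\ge m}|B(s)|/s$ has the law of $\sup_{s\le1}|B(s)|$, which has Gaussian tails.

Define
$$D(z,x)=R(\pi^*(x),z)=U(z)-U(x)-\pi^*(x)'(z-x),$$
which is convex in $z$. Strong concavity gives $R(\pi,z)\ge c\|\pi-\pi^*(z)\|^2$ for $\pi\in\Pi$, and the Lipschitz gradient gives $D(z,x)\le C\|z-x\|^2$. Combining these with the identity $D(\beta,x)=D(z,x)+(\pi^*(z)-\pi^*(x))'(\beta-z)+D(\beta,z)$ yields
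$$D(\beta,x)\le2D(z,x)+C\|\beta-z\|^2.\tag{5}$$

We may let the decision maker observe each path $Y_i$ up to its allocated sample size, since the posterior depends only on the endpoint. Consequently, conditional on $\mathcal F_1$, the expected regret of $\hat\pi$ is at most that of any policy chosen partway through the experiment.

**Lemma 1.** *Almost surely, in every wave after the first, $V$ is continuously differentiable in $u\in\mathbb R_+^k$, with*
$$\frac{\partial V}{\partial u_i}=\frac{p_i(u)}{2(N_i+u_i)^2},\qquad p_i(u)=\mathbb E\,M_{ii}(x+\tau(u)\xi)\le C.$$
*Hence any solution of (1) with $u_i>0$ satisfies*
$$\frac{p_i(u)}{(N_i+u_i)^2}\ge\frac{p_l(u)}{(N_l+u_l)^2}\quad\text{for all }l.\tag{6}$$

*Proof.* Each wave gives the sampled coordinates of $x$ a conditional density, and the first wave samples all coordinates. By induction, $x$ almost surely avoids the hyperplanes containing the cell boundaries, whatever the value of $\beta$. For such $x$ and any $\tau\ge0$, the point $x+\tau\xi$ also avoids them almost surely. Thus $p_i$ is continuous by dominated convergence.

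For $u_i>0$, Gaussian integration by parts gives $\partial V/\partial(\tau_i^2)=p_i/2$. The formula follows from the chain rule and extends to $u_i=0$ by continuity. Inequality (6) is the first-order condition for moving observations from $i$ to $l$. ∎

**Lemma 2.** *For any sequence of adaptive designs and policies with $n\to\infty$, and any $\epsilon_n\to0$,*
$$\liminf\, n\,\mathbb E\big[R\,\mathbf 1\{d(\beta)>\epsilon_n\}\big]\ge A.$$

*Proof.* Fix $\eta,\rho>0$. At the end of the experiment, reveal $\eta n$ further observations from each group. In the resulting state $(x,N)$, write $\beta=x+N^{-1/2}\xi$, where $\xi$ is standard normal given the data.

If $d(x)>\epsilon_n+\rho/\sqrt{\eta n}$, then $\|\xi\|\le\rho$ implies that $\beta$ is in the same cell as $x$ and that $d(\beta)>\epsilon_n$. The posterior restricted to $\|\xi\|\le\rho$ has mean $x$, so $\pi^*(x)$ is the best policy against it. This event therefore contributes at least
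$$\frac{\omega}2\sum_i\frac{M_{ii}(x)}{N_i}\ \ge\ \frac{\omega}2\,\frac{\big(\sum_i\sqrt{M_{ii}(x)}\big)^2}{(1+k\eta)n+C},\qquad \omega=\mathbb E\big[\xi_1^2\mathbf 1\{\|\xi\|\le\rho\}\big],$$
to posterior expected regret, by Cauchy–Schwarz. Since $x-\beta\to0$ in probability and $d(\beta)>0$ almost surely, the condition on $d(x)$ holds and $M(x)=M(\beta)$ with probability tending to one. Take expectations and let $n\to\infty$, then $\rho\to\infty$ and $\eta\to0$. ∎

## B Proof of Theorem 1

### B.1 Upper bound

We first find a moment at which a small balanced experiment has little value. Its value in state $(x,N)$ is
$$g(x,N)=V(b\mathbf 1/k^2;x,N)-U(x)=\mathbb E\,D(x+\bar\tau\xi,x),$$
where $\bar\tau=\tau(b\mathbf 1/k^2)$. By (2), $\bar\tau_i^2\ge b/(2k^2N_i^2)$.

**Lemma 3.** *There is a posterior state $(x,N)$, reached partway through the experiment, for which $\mathbb E[g(x,N)\mid\mathcal F_1]\le Cb/n^2$.*

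*Proof.* Every wave gives some group at least $b/k$ observations. Some group is so treated in at least $(T-1)/k$ of the waves $2,\dots,T$. Before the last of these, counting the first wave, it has $N_i\ge(T-1)b/k^2\ge n/(2k^2)$.

Consider the first wave after wave one in which some group $i$ has both $N_i\ge n/(2k^2)$ and $u_i\ge b/k$. This wave can be identified before its outcomes are seen. Put $u^0=u-(b/k)e_i$. The allocation $u^0+b\mathbf 1/k^2$ is feasible, so optimality and Lemma 1 give
$$V(u^0+b\mathbf 1/k^2)-V(u^0)\le V(u)-V(u^0)\le Cb/n^2.$$
The left side is the conditional expectation of $g$ at the state reached by observing only the part $u^0$ of this wave. Take that state. ∎

Next we bound regret in terms of $g$. Put $\eta=1/(2k^2)$ and
$$Z=\max_i\big(|x_i-\beta_i|-\eta a/N_i\big)^+.$$

**Lemma 4.** *There are constants $C$ and $K$ such that, for all $\beta$ and all states with $\min_iN_i\ge b/k$,*
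$$D(\beta,x)\le CTg+CZ^2\,\mathbf 1\{d(\beta)\le KZ\}+C\sum_i(x_i-\beta_i)^2\,\mathbf 1\{N_i^{-2}\le Cg/b\}.$$

*Proof.* Let $z_i$ be the point of $[x_i-\eta a/N_i,\,x_i+\eta a/N_i]$ nearest to $\beta_i$. Then $|z_i-\beta_i|\le\min\{Z,|x_i-\beta_i|\}$, and $z=x+\bar\tau\xi_0$ with $\|\xi_0\|^2\le\log T$.

The function $\xi\mapsto D(x+\bar\tau\xi,x)$ is convex and nonnegative. It is therefore at least $D(z,x)$ on a half-space containing $\xi_0$. This half-space has Gaussian measure at least $\Phi(-\sqrt{\log T})\ge c/T$. Hence, for a constant $C_1\ge1$,
$$D(z,x)\le\gamma:=C_1Tg.$$

Write $d=d(\beta)$. If $d\le KZ$, the claim follows from (5). If $KZ<d\le K\sqrt\gamma$, then $Z^2\le\gamma$ and it again follows from (5). It remains to treat $d>K\max\{Z,\sqrt\gamma\}$, for a large constant $K\ge2\sqrt k$.

Let $\mathcal C_F$ be the cell containing $\beta$. It contains $2z-\beta$ and the ball of radius $d/2$ around $z$. Since $D(\cdot,x)$ is quadratic on this cell,
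$$D(\beta,x)+D(2z-\beta,x)=2D(z,x)+(\beta-z)'M_F(\beta-z).$$
The rows of $M_F$ vanish for groups that are not live on $F$. Thus
$$D(\beta,x)\le2\gamma+C\sum_{i\text{ live}}(x_i-\beta_i)^2.$$
It now suffices to show that $\bar\tau_i^2\le Cg$ for every live $i$.

Let $w=M_Fe_i$, so that $w_i>0$. The policies $\pi^*(z)\pm(d/2)w=\pi^*(z\pm(d/2)e_i)$ are feasible. Each constraint $f'\pi\le f_0$ of $\Pi$ therefore has slack at least $(d/2)|f'w|$ at $\pi^*(z)$. Also $\|\pi^*(x)-\pi^*(z)\|\le C\sqrt\gamma\le Cd/K$. There are finitely many pairs $(f,w)$, and those with $f'w=0$ do not restrict movement along $w$. For large $K$, it follows that $\pi^*(x)\pm(d/4)w\in\Pi$.

Optimality of $\pi^*(x)$ then gives $w'(x-H\pi^*(x))=0$, so
$$D(x+y,x)\ge\lambda w'y-\tfrac12\lambda^2w'Hw\qquad\text{for all }y\text{ and }|\lambda|\le d/4.$$
Take $y=\bar\tau\xi$ and $\lambda=c_1\min\{\bar\tau_i,d\}\operatorname{sign}(w'y)$, with $c_1$ small. Since $\mathbb E|w'y|\ge c\bar\tau_i$, we obtain $g\ge c\min\{\bar\tau_i,d\}^2$. But $g\le\gamma<d^2/K^2$, so for large $K$ the minimum must be $\bar\tau_i$. ∎

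*Proof of the upper bound.* Apply Lemma 4 at the state from Lemma 3. Conditional on $\mathcal F_1$, the first term has expectation at most $CTb/n^2=C/n$. For the third term, the posterior expectation of $(x_i-\beta_i)^2$ is $1/N_i$, which is at most $C\sqrt{g/b}$ on the indicated event. By Jensen's inequality, this term also contributes at most $C/n$.

For the second term, (3) gives $Z\le Z_0+Z_1$, where
$$Z_0=\max_i\sup_{s>0}\frac{(|B_i(s)|-\eta a/2)^+}s,\qquad Z_1=\max_i\Big(|\mu_i-\beta_i|-\frac{\eta a}{2\nu_i}\Big)^+.$$
By (4), $P(Z_0>r)\le2ke^{-\eta ar}$. Since $Z_0$ is independent of $\beta$,
$$\mathbb E\big[Z_0^2\,\mathbf 1\{d(\beta)\le KZ_0\}\big]\le C\,\mathbb EZ_0^3\le Ca^{-3}.$$
This handles the event $Z_1=0$. Its complement has probability at most $Ce^{-ca^2}$, and $\mathbb EZ^4\le C$, so by Cauchy–Schwarz it also contributes at most $Ca^{-3}$. We conclude that, for every event $\mathcal A\in\mathcal F_1$,
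$$\mathbb E[R\,\mathbf 1_{\mathcal A}]\le CP(\mathcal A)/n+Ca^{-3}.\tag{7}$$
Taking $\mathcal A$ to be the whole space proves the bound. ∎

### B.2 Lower bound

Let $F$ be the facet in Assumption 1, and let $j$ be the group that is not live on it. Choose $\pi^0$ in the relative interior of $F$ and put $\beta^0=H\pi^0$. After changing the sign of coordinate $j$ if necessary, $\Pi$ coincides near $\pi^0$ with the part of its affine hull where $\pi_j\ge\pi_j^0$.

The maximizer of welfare over the affine hull is $\pi^0+M_\Pi(\beta-\beta^0)$. Let $v=M_\Pi e_j/\|M_\Pi e_j\|$, so that $v_j>0$, and put $\delta(\beta)=v'(\beta^0-\beta)$. In some ball of radius $r_0$ around $\beta^0$, points with $\delta>0$ lie in $\mathcal C_F$ and points with $\delta<0$ lie in $\mathcal C_\Pi$. Every group $i\ne j$ is live on both faces. Put $r=r_0/(2+2\sqrt k)$.

**Lemma 5.** *There is a constant $K_1$ with the following property. Suppose $\|\beta-\beta^0\|\le r$ and $\delta=\delta(\beta)>0$. Let $\mathcal E$ be the event that, for all $i$ and all $s\ge b/k$,*
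$$|x_i(s)-\beta_i|\le r\qquad\text{and}\qquad|x_i(s)-\beta_i|\le\frac a{\nu_i+s}+\frac\delta{4\sqrt k}.\tag{8}$$
*Almost surely on $\mathcal E$, group $j$ receives at most $K_1a/\delta+b$ observations.*

*Proof.* On $\mathcal E$, the posterior mean stays within $r_0/2$ of $\beta^0$. By (2), $P(\|\tau(u)\xi\|<r_0/2)\ge c$. Thus $p_i(u)\ge c$ for all $i\ne j$ in every wave after the first.

Suppose that $u_j>0$ in such a wave with $N_j\ge\Lambda:=K_1a/\delta$. Inequalities (2) and (6) have two consequences:
$$N_i\ge c\Lambda\ \text{ for all }i,\qquad\quad p_j(u)\ge cT^{-2}.$$
For large $K_1$, the first of these and (8) give $\|x-\beta\|\le\delta/2$. The first also gives $\max_i\tau_i(u)\le C\delta/(K_1\sqrt{\log T})$. Since $M_{jj}=0$ on the open ball of radius $\delta$ around $\beta$,
$$p_j(u)\le C\,P\big(\|\xi\|\ge cK_1\sqrt{\log T}\big)\le CT^{-cK_1^2}.$$
For large $K_1$, this contradicts the second consequence for every $T\ge2$. So group $j$ is never sampled again once $N_j\ge\Lambda$. ∎

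*Proof of the lower bound.* First suppose that $a$ is large. Consider the slab
$$S=\{\beta:\|\beta-\beta^0\|\le r,\ K_0/a\le\delta(\beta)\le2K_0/a\}.$$

The first condition in (8) holds with $P_\beta$-probability at least some $c_0>0$, uniformly in $b$ and in $\|\beta-\beta^0\|\le r$. Indeed, it suffices that each right side of (3) is within $r/(2k)$ of zero at $s=1/k$, and that its later increments stay within $r/(2k)+r(s-1/k)$. By (3) and (4), the second condition fails with probability at most $2k\exp(-a\delta/(4\sqrt k))$. Choose $K_0$ so that this is at most $c_0/2$ on $S$. By Lemma 5, the final sample size $s_j$ of group $j$ then satisfies $P_\beta(s_j\le Ca^2)\ge c_0/2$ for all $\beta\in S$.

Pair each $\beta\in S$ with $\tilde\beta=\beta+\Delta e_j$, where $\Delta=2\delta/v_j=O(1/a)$. Then $\delta(\tilde\beta)=-\delta$, so $\pi_j^*(\tilde\beta)-\pi_j^*(\beta)=\|M_\Pi e_j\|\,\delta$. Hence every policy satisfies
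$$R(\pi,\beta)+R(\pi,\tilde\beta)\ge ca^{-2}.$$
The likelihood ratio of $\tilde\beta$ to $\beta$ is
$$L=\exp\big(\Delta B_j(s_j)-\Delta^2s_j/2\big),\qquad B_j(s)=Y_j(s)-\beta_js.$$
For a large constant $K_2$, we have $\sup_{s\le Ca^2}|B_j(s)|\le K_2a$ with $P_\beta$-probability at least $1-c_0/4$. Thus $P_\beta(L\ge c)\ge c_0/4$, and
$$\mathbb E_\beta R(\hat\pi,\beta)+\mathbb E_{\tilde\beta}R(\hat\pi,\tilde\beta)\ge ca^{-2}\,\mathbb E_\beta\min\{1,L\}\ge ca^{-2}.$$
The map $\beta\mapsto\tilde\beta$ is an affine involution and so preserves volume. The slab has volume at least $c/a$, and the prior density is bounded below near $\beta^0$. Integrating over $S$ gives
$$\mathbb E\big[R\,\mathbf 1\{d(\beta)\le2K_0/a\}\big]\ge ca^{-3}.\tag{9}$$

Since $A>0$, Lemma 2 gives $\mathcal R_{n,T}\ge c/n$ for large $n$. Finally, if either $a$ or $n$ is bounded, then $n\le n_0$ for some constant $n_0$. Regret is then at least the positive Bayes regret from $n_0$ observations in every group. ∎

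## C Proof of Theorem 2

**Lemma 6.** *Suppose $T\to\infty$ and $b\ge\sqrt n$. There are events $\mathcal A\in\mathcal F_1$ with $P(\mathcal A)\to0$ and $\mathbb E[R\,\mathbf 1_{\mathcal A^c}]\le(A+o(1))/n$.*

*Proof.* Let $x^1$ be the posterior mean after the first wave, and let $\mathcal A=\{d(x^1)\le b^{-1/4}\}$. Since $x^1-\beta\to0$ in probability, $P(\mathcal A)\to0$ and $P(M(x^1)=M(\beta))\to1$.

By (3) and time inversion, all later posterior means stay within $b^{-1/4}/2$ of $x^1$, except with probability $O(e^{-c\sqrt b})$. Posterior expected regret is always bounded by a constant, so this exception contributes $o(1/n)$. Work outside it and outside $\mathcal A$. Let $\mathcal C_F$ be the cell containing $x^1$, and put $m_i=\sqrt{M_{F,ii}}$. By (2), $p_i(u)=m_i^2+O(e^{-c\sqrt b})$ in every wave. Writing $N^T$ for the final precisions, the final posterior expected regret is
$$\frac12\sum_i\frac{m_i^2}{N_i^T}+O(e^{-c\sqrt b}).\tag{10}$$

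If no group is live, this is $o(1/n)$. Otherwise, (6) shows that only live groups are sampled after the first wave. If group $i$ is sampled, applying (6) to the last wave in which this happens gives
$$N_i^T/m_i\le(1+o(1))\,N_l^T/m_l\qquad\text{for every live }l.$$
All other groups have $N_i^T=\nu_i+b/k=o(n)$. Summing over $i$ yields $N_l^T\ge(1-o(1))\,n\,m_l/\sum_im_i$. Hence (10) is at most $(1+o(1))(\sum_im_i)^2/(2n)$, uniformly on the event considered. Taking expectations proves the claim. ∎

*Proof of Theorem 2.* We have
$$\frac n{a^3}=\Big(\frac T{n^{1/3}\log T}\Big)^{3/2}.$$
This tends to zero, or to infinity, exactly when $T/(n^{1/3}\log n)$ does. To see this, note that both vanish when $T\le n^{1/4}$, and otherwise $\log T$ is comparable to $\log n$. The second claim now follows from Theorem 1.

If $n/a^3\to0$, then $b\ge\sqrt n$ eventually. Lemma 6 and (7) give $\limsup n\mathcal R_{n,T}\le A$, and Lemma 2 gives the reverse inequality.

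Conversely, suppose $n/a^3\ge\lambda>0$ along a subsequence. Since $a\to\infty$, we may apply Lemma 2 with $\epsilon_n=2K_0/a$ and add (9). Along the subsequence, this gives $\liminf n\mathcal R_{n,T}\ge A+c\lambda$. ∎

## D Proof of Theorem 3

Regret is now a sum of coordinate regrets $R_i$, and $V$ is additively separable. In Lemma 1,
$$p_i=1/h_i\quad(i\notin\mathcal J),\qquad\quad p_j=\Phi(x_j/\tau_j)/h_j\quad(j\in\mathcal J).$$
Write $X_j(s)=N_jx_j(s)=\nu_j\mu_j+\beta_js+B_j(s)$. The next two lemmas compare the chosen allocation only with alternatives that preserve integrality. They therefore hold for both versions of the rule.

**Lemma 7.** *If $T\to\infty$ and $j\in\mathcal J$, then*
$$\liminf\, a^3\,\mathbb E\big[R_j\mathbf 1\{|\beta_j|\le2a^{-1/2}\}\big]\ge\frac{q_j(0)}{64h_j}.$$

*Proof.* Suppose $X_j<0$ and $u_j>0$. Moving all of $u_j$ to an unconstrained group gains at least $cu_j/n^2$. By (2), it loses at most $Cu_jb^{-2}\Phi(X_j/\sqrt b)$. Optimality forces $\exp(-X_j^2/2b)\ge cT^{-2}$, that is, $X_j^2\le4a^2+Cb$. Fix $\epsilon>0$. For large $T$, group $j$ is thus never sampled from a state with $X_j\le-(2+\epsilon)a$.

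Let $\sigma$ be the first $s\ge b$ such that $X_j\le-(2+\epsilon)a$ throughout $[s-b,s]$. The sample size of group $j$ grows by at most $b$ per wave, so it never passes $\sigma$. Hence $\hat\pi_j$ is a function of $Y_j$ up to time $\sigma$ and of the other groups' paths.

Given this information, on $\{\sigma<\infty\}$ the posterior of $\beta_j$ is Gaussian with mean $x_j(\sigma)<0$. Restricting it to an interval centered at its mean leaves $\pi_j=0$ optimal. Let
$$\mathcal G=\{\sigma<\infty,\ |x_j(\sigma)|\le a^{-1/2},\ |\beta_j-x_j(\sigma)|\le a^{-1/2}\}.$$
Then $|\beta_j|\le2a^{-1/2}$ on $\mathcal G$, and
$$\mathbb E[R_j\mathbf 1_{\mathcal G}]\ge\frac1{2h_j}\,\mathbb E\big[(\beta_j^+)^2\mathbf 1_{\mathcal G}\big].$$

Let $\beta_j=t/a$ with $t>0$ fixed. By (4), $X_j$ reaches $-(2+2\epsilon)a$ with probability tending to $e^{-4(1+\epsilon)t}$. Since $\sqrt b=o(a)$, it then stays below $-(2+\epsilon)a$ for a further time $b$ with probability tending to one. Moreover, $\sigma\ge a^{3/2}$ with probability tending to one, and $\sup_{s\ge a^{3/2}}|x_j(s)-\beta_j|=O_P(a^{-3/4})$. Thus $\liminf P(\mathcal G\mid\beta_j=t/a)\ge e^{-4(1+\epsilon)t}$. By Fatou's lemma,
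$$\liminf\, a^3\,\mathbb E[R_j\mathbf 1_{\mathcal G}]\ge\frac{q_j(0)}{2h_j}\int_0^\infty t^2e^{-4(1+\epsilon)t}\,dt=\frac{q_j(0)}{64h_j(1+\epsilon)^3}.$$
Let $\epsilon\to0$. ∎

**Lemma 8.** *Fix $\epsilon\in(0,1/10)$. If $T\to\infty$, then uniformly over $\mathcal A\in\mathcal F_1$,*
$$\mathbb E[R\,\mathbf 1_{\mathcal A}]\le\frac{C_\epsilon P(\mathcal A)}n+\frac{\kappa+o(1)}{(1-5\epsilon)^3a^3}.$$

*Proof.* Call a group *small* if $N_i<\epsilon n/(4k)$ at the start of a wave. Over waves $2,\dots,T$, small groups receive at most $\epsilon n/4+kb$ observations, which is at most $\epsilon(T-1)b$ for large $T$. There is therefore a first wave among these in which they receive at most $\epsilon b$ in total. We bound the regret of choosing the policy just before this wave.

The posterior expected regret of group $i$ is at most $1/(2h_iN_i)$. Groups that are not small thus contribute at most $C_\epsilon/n$.

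For a small group $i$, consider moving to it all observations allocated to groups that are not small. This loses at most $C_\epsilon b/n^2$, and it raises $u_i$ from at most $\epsilon b$ to at least $(1-\epsilon)b$. By optimality, Lemma 1 and (2),
$$p_i\le C_\epsilon N_i^2/n^2\qquad\text{at some }u_i\in[(1-2\epsilon)b,\,b].\tag{11}$$
If $i\notin\mathcal J$ or $x_i\ge0$, then $p_i\ge c$. In that case $N_i\ge c_\epsilon n$, and the contribution is again at most $C_\epsilon/n$. These bounds hold conditional on the data, and they give the first term of the lemma.

What remains is a small group $j\in\mathcal J$ with $X_j<0$, whose regret is $(\beta_j^+)^2/(2h_j)$. Let $s$ be its sample size. If $s<bT^\epsilon$, then (11) gives $\Phi(x_j/\tau_j)\le C_\epsilon T^{2\epsilon-2}$, where $\tau_j^2\ge(1-2\epsilon)b/(N_j(N_j+b))$. By the Gaussian tail estimate,
$$X_j^2\ge4a^2\,\frac{(1-\epsilon-o(1))(1-2\epsilon)}{1+b/N_j}.\tag{12}$$
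We consider three ranges of $s$.

1. Suppose $s\ge bT^\epsilon$. Then $X_j<0$ implies $\beta_j\le\Omega:=\sup_{s'\ge bT^\epsilon}(|\nu_j\mu_j|+|B_j(s')|)/s'$. Since $\Omega$ is independent of $\beta_j$, the contribution is at most $C\,\mathbb E\Omega^3\le C(bT^\epsilon)^{-3/2}=o(a^{-3})$.

2. Suppose $b/\epsilon\le s<bT^\epsilon$. Then (12) gives $X_j\le-2(1-5\epsilon)a$ for large $T$. Given $\beta_j>0$, by (4) this has probability at most $\exp\{-2\beta_j(2(1-5\epsilon)a+\nu_j\mu_j)\}$. Substituting $\beta_j=t/a$ and using dominated convergence, the contribution is at most
$$\frac{q_j(0)+o(1)}{64h_j(1-5\epsilon)^3a^3}.$$

3. Suppose $s<b/\epsilon$. Since $b/N_j\le k$, (12) gives $X_j\le-ca$. Given $\beta_j=t/a>0$, this has probability at most $e^{-ct}$ by (4). The probability also tends to zero, because $b/\epsilon=o(a^2)$. By dominated convergence, the contribution is $o(a^{-3})$.

Summing over $j\in\mathcal J$ proves the lemma. ∎

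*Proof of Theorem 3.* Here $d(\beta)\le|\beta_j|$ for $j\in\mathcal J$. Adding Lemma 2 with $\epsilon_n=2a^{-1/2}$ to Lemma 7 gives
$$\mathcal R_{n,T}\ge(A-o(1))/n+(\kappa-o(1))\,a^{-3}.$$

For the upper bound, pass to a subsequence along which $n/a^3$ is either bounded or tends to infinity. In the first case, $b\ge\sqrt n$ eventually, and we combine Lemma 6 with Lemma 8 for the same event $\mathcal A$. In the second case, $1/n=o(a^{-3})$, and we apply Lemma 8 with $\mathcal A$ equal to the whole space. Letting $\epsilon\to0$ gives the result. The integer rule with $b=1$ falls in the second case, which does not use Lemma 6. ∎

## E Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Use the notation of Appendix B.2. Fix $\beta$ with $\|\beta-\beta^0\|<r$ and with $\delta>0$ small enough that $\|\tilde\beta-\beta^0\|<r_0$. The corresponding points $\tilde\beta$ form a nonempty open set.

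Let $\mathcal E'$ be the event that $|x_i(s)-\beta_i|\le\delta/(4\sqrt k)$ for all $i$ and all $s\ge1/k$. It has positive $P_\beta$-probability, not depending on $T$, and it implies (8).

On $\mathcal E'$, Lemma 5 gives $s_j=O(a)$. Then (3) gives $|B_j(s_j)|=O(a)$, so $\log L\ge-O(a)$. The final posterior mean also lies in $\mathcal C_F$, so $\hat\pi_j=\pi_j^0$ and $R(\hat\pi,\tilde\beta)\ge c\delta^2$. Therefore
$$\mathbb E_{\tilde\beta}R(\hat\pi,\tilde\beta)\ge c\delta^2\,\mathbb E_\beta[L\,\mathbf 1_{\mathcal E'}]\ge e^{-O(a)}.$$
Since $b$ is fixed, $a=O(\sqrt{\log n})$. ∎

*Proof of Proposition 2.* Let $v_t$ be the optimal value of the planning problem in wave $t$. After a fraction of the optimal plan has been run, the rest of that plan remains feasible. Hence $\mathbb Ev_{t+1}\ge\mathbb Ev_t$. Final expected welfare is $\mathbb Ev_T\ge\mathbb Ev_2$, so the rule does at least as well as any allocation of the remaining $n-b$ observations chosen after the first wave.

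The balanced allocation has regret at most $C\sum_i1/N_i\le C/n$, which proves the first claim.

For the second claim, fix $\eta\in(0,1)$. Spread a share $\eta$ of the remaining sample evenly, and allocate the rest in proportion to $\sqrt{M_{ii}(x^1)}$, or evenly if these all vanish. Then $n$ times the final posterior expected regret is at most $C/\eta$. Both $x^1$ and the final posterior mean converge in probability to $\beta$, and $b/n\to0$, so this quantity is also at most
$$\frac{\big(\sum_i\sqrt{M_{ii}(\beta)}\big)^2}{2(1-\eta)}+o_P(1).$$
By bounded convergence, the limit superior of $n$ times Bayes regret is at most $A/(1-\eta)$. Let $\eta\to0$ and apply Lemma 2. ∎
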